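# The large sample minimum coverage probability of confidence intervals after a preliminary hypothesis test is optimistic to second order

Claude

*Autonomous unpublished manuscript*

Running headline: Second order post-model-selection coverage

**ABSTRACT. A confidence interval constructed after a preliminary test is often assessed by the minimum of its large sample coverage probability. We ask whether this approximation to the finite sample minimum errs in a predictable direction. For generalized linear models with canonical link, including logistic regression with categorical covariates, we show that it does. Under a mild arithmetic condition, the finite sample minimum is never the larger of the two to order $n^{-1/2}$. The reason is that the large sample coverage probability is even in the tested vector parameter, whereas its first correction is odd. For replicated designs we find the exact coefficient of $n^{-1/2}$ in the difference between the minima. We prove that it is strictly positive for almost every logistic design with enough points.**

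*Key words:* confidence interval, coverage probability, Edgeworth expansion, generalized linear models, lattice distribution, post-model-selection confidence interval

## 1. Introduction

An analyst who fits a regression model often tests whether a group of terms is needed, and then reports the usual confidence interval from whichever model survives. The coverage probability of this post-model-selection interval can be far below nominal. For normal linear regression and a preliminary $F$ test, Kabaila & Farchione (2012) give an exact formula for it. For other models the assessment rests on limits. Hjort & Claeskens (2003) find the limiting coverage probability under local alternatives, while Kabaila & Leeb (2006) and Andrews & Guggenberger (2009) study the limit of the minimum coverage probability.

Kabaila & Kuveke (2017) reduce the limit of Hjort & Claeskens, for a test of a vector parameter, to a double or triple integral. They prove that it is even in the tested parameter, and use this symmetry to shorten the search for its minimum. For a case control study they obtain a minimum of 0.3281 at nominal coverage 0.95, and they check the large sample approximation by simulation.

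In the present paper we ask whether the large sample minimum errs in a predictable direction. At an individual parameter value the error can have either sign. The minimum behaves differently, because of the symmetry just mentioned.

We show that the term of order $n^{-1/2}$ in the coverage probability is odd in the tested parameter (Theorem 1). The large sample minimizers come in opposite pairs, so a gain at one of them is a loss at the other. This gives our main result: the finite sample minimum is at most the large sample minimum less $\Delta n^{-1/2}$, up to $o(n^{-1/2})$, for an explicit $\Delta\ge0$ (Theorem 2). Equality holds for replicated designs, and typically $\Delta>0$ (Theorem 3). A loss of this order can occur even when the large sample formula declares the preliminary test harmless (Theorem 4).

The closest earlier work is that of Albers, Boon & Kallenberg (2000). They use second order asymptotics to compare the size and power of a pretest procedure with those of the test in the full model, and Theorem 4 is in the spirit of their expression. Parity of Edgeworth terms is also the classical reason why ordinary two-sided intervals have no coverage error of order $n^{-1/2}$ (Hall, 1992). Here it produces an error of known sign. To our knowledge, neither the sign nor the exact size of the error in the minimum coverage probability has been found before.

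## 2. The large sample coverage probability and an expression for its second order correction

We use the setting of Kabaila & Kuveke (2017), specialized to canonical links. The responses $y_1,\dots,y_n$ are independent, and $y_i$ has density $\exp\{y\eta_i-\kappa(\eta_i)\}$ with respect to a non-degenerate probability measure $\mathcal F$. Here $\kappa$ is finite on $\mathbb R$ and $\eta_i=\mathbf x_i^T\beta$. Logistic and Poisson regression are included. We write $\beta=(\theta,\gamma)$, with $\theta$ a $p$-vector, $\gamma$ a $q$-vector, $q\ge2$ and $d=p+q$.

The $\mathbf x_i$ may depend on $n$. We assume that they are uniformly bounded, and that their empirical distribution converges weakly to a distribution $G$ with nonsingular second moment matrix. Let $I(\beta)=\sum_i\kappa''(\eta_i)\mathbf x_i\mathbf x_i^T$. Subscripts denote blocks of $I$ and superscripts denote blocks of $I^{-1}$.

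The parameter of interest is $\varphi=a^T\theta$, where $a\ne0$. Let $\widehat\beta=(\widehat\theta,\widehat\gamma)$ and $\widehat\beta_r=(\widehat\theta_r,\widetilde\gamma)$ be the maximum likelihood estimates in the full model and in the restricted model $\gamma=\widetilde\gamma$. Let $z$ be the $1-\alpha/2$ quantile of $N(0,1)$ and $c$ the $1-\widetilde\alpha$ quantile of $\chi^2_q$. Put

$$
J=\big[a^T\widehat\theta\pm z\{a^TI^{\theta\theta}(\widehat\beta)a\}^{1/2}\big],\qquad
J_r=\big[a^T\widehat\theta_r\pm z\{a^TI_{\theta\theta}(\widehat\beta_r)^{-1}a\}^{1/2}\big],
$$

$$
W=(\widehat\gamma-\widetilde\gamma)^TI^{\gamma\gamma}(\widehat\beta_r)^{-1}(\widehat\gamma-\widetilde\gamma).
$$

The post-model-selection interval $K$ is $J_r$ if $W\le c$ and $J$ otherwise. It may be defined arbitrarily when an estimate does not exist.

Fix the true $\theta$, and put $\beta_0=(\theta,\widetilde\gamma)$, $\eta_i^0=\mathbf x_i^T\beta_0$ and $\varepsilon=n^{-1/2}$. Information matrices without an argument are evaluated at $\beta_0$. Following Kabaila & Kuveke (2017), define

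$$
b=\frac{(I^{\gamma\gamma})^{-1/2}I^{\gamma\theta}a}{(a^TI^{\theta\theta}a)^{1/2}},\qquad
\lambda=(I^{\gamma\gamma})^{-1/2}(\gamma-\widetilde\gamma),
$$

and let $s=(1-\|b\|^2)^{1/2}$. We use the local parameter $h=L(\beta-\beta_0)$, where

$$
L=\begin{bmatrix}OI_{\theta\theta}^{1/2}&OI_{\theta\theta}^{-1/2}I_{\theta\gamma}\\0&(I^{\gamma\gamma})^{-1/2}\end{bmatrix},\qquad L^TL=I(\beta_0).
$$

The orthogonal matrix $O$ takes $I_{\theta\theta}^{-1/2}a$ to a positive multiple of the first coordinate vector, and is chosen to converge as $n\to\infty$.

Let $\Pi$ and $Q$ be the projections of $\mathbb R^d$ onto its first $p$ and last $q$ coordinates. We identify the range of $Q$ with $\mathbb R^q$. Define the unit $d$-vectors
$$\mathbf e=(1,0,\dots,0),\qquad u=(s,0,\dots,0,b).$$
The restricted model is $Qh=0$. The parameter of interest, less its value at $\beta_0$, is a positive multiple of $u^Th$. The true $h$ is therefore a linear function of $\lambda$, with $Qh=\lambda$ and $u^Th=0$.

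Let $Z\sim N(h,\mathbf I_d)$ and $H=QZ$, and define
$$D_1=\{x:|u^Tx|\le z,\ \|Qx\|^2\le c\},\qquad D_2=\{x:|x_1|\le z,\ \|Qx\|^2\le c\}.$$
The large sample coverage probability of Kabaila & Kuveke (2017) is

$$
C_0(\lambda)=1-\alpha+P(Z\in D_2)-P(Z\in D_1).\tag{1}
$$

The correction depends on the standardized third cumulants. With $\xi_i=n^{1/2}L^{-T}\mathbf x_i$, let
$$T[x,y,w]=n^{-1}\sum_i\kappa'''(\eta_i^0)(\xi_i^Tx)(\xi_i^Ty)(\xi_i^Tw).$$
We write $T[x,y]$ for the vector, and $T[x]$ for the matrix, obtained by leaving arguments free. Define

$$
r(x)=\tfrac12Q\big(T[Qx,\Pi x]-T[x,x]\big),\qquad
A(w,x)=\tfrac12\big\{(w^Tx)T[w,w,x]-T[w,x,x]\big\},
$$

$$
v_1(x)=r(x)+s^{-1}\{A(u,x)-u^Tr(x)\}\mathbf e,\qquad v_2(x)=r(x)+A(\mathbf e,\Pi x)\mathbf e .
$$

For any polynomial map $v:\mathbb R^d\to\mathbb R^d$, let

$$
\pi_v(x)=\tfrac16\big(T[x,x,x]-T[h,h,h]\big)-\tfrac12\operatorname{tr}T[x]+(x-h)^Tv(x)-\operatorname{div}v(x).\tag{2}
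$$

The second order correction is

$$
C_1(\lambda)=E\{\pi_{v_2}(Z);Z\in D_2\}-E\{\pi_{v_1}(Z);Z\in D_1\}.\tag{3}
$$

It is linear in $T$. All of these quantities are computed from the actual design and converge as $n\to\infty$. The limit of $s$ is positive.

Both (1) and (3) reduce to single integrals, whatever the values of $p$ and $q$. Given $b^TH$, what remains are moments of independent normal vectors that are unrestricted, restricted to an interval, or restricted to a ball. Let $F_k(\cdot\,;\cdot)$ be the noncentral $\chi^2_k$ cdf and put $\mathcal G_k(m)=e^{\|m\|^2/2}F_k(t;\|m\|^2)$. For $X\sim N(m,\mathbf I_k)$ and a polynomial $R$, the moments over a ball follow from

$$
E\{R(X);\|X\|^2\le t\}=e^{-\|m\|^2/2}R(\partial/\partial m)\,\mathcal G_k(m),\qquad \nabla\mathcal G_k(m)=m\,\mathcal G_{k+2}(m).\tag{4}
$$

Such identities are standard in the study of pretest estimators (Judge & Bock, 1978).

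## 3. The main result

The proofs are in the appendix. The method has three components.

1. The test statistic and the two pivots are expressed through the standardized score, perturbed by $\varepsilon$ times an even polynomial map.

2. For discrete responses, the characteristic function of the score has peaks away from the origin. Each could add a term of order $n^{-1/2}$. Das & Das (2020) avoid such terms in logistic regression by adding noise to the statistic, which we cannot do because $K$ is given. We use two other facts.

   (a) The boundary of the acceptance region is curved, because $q\ge2$, and so it adds no such term. This effect of curvature goes back to Esseen (1945).

   (b) The flat boundaries that come from $J$ and $J_r$ add such a term only if their normals point at a peak. Decrouez & Hall (2013) study the corresponding phenomenon for sums of means.

3. The correction is odd, so it cannot be positive at both members of an opposite pair of minimizers.

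Component 2(b) leads to an arithmetic condition. Call $\ell\ne0$ a *lattice direction* if $\mathcal F$ is a lattice distribution and the values of $\ell^T\mathbf x$ on the support of $G$ are all integer multiples of one number. Let $\bar I=\lim n^{-1}I(\beta_0)$.

**Condition N.** Neither $\bar I^{-1}(a,0)$ nor $(\bar I_{\theta\theta}^{-1}a,0)$ is a lattice direction.

This excludes oscillations like those of binomial coverage probabilities (Brown, Cai & DasGupta, 2002). It is mild even when every covariate is categorical. Suppose, for example, that the model is logistic, that $\theta$ includes an intercept, and that $\varphi$ is the coefficient of a 0–1 exposure. We show in the appendix that, with the rest of $\beta_0$ fixed, Condition N fails for at most countably many values of $\varphi$.

**Theorem 1.** *Suppose that Condition N holds. Then, uniformly for $\lambda$ in bounded sets,*
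$$P_{\theta,\gamma}(\varphi\in K)=C_0(\lambda)+n^{-1/2}C_1(\lambda)+o(n^{-1/2}).$$
*The function $C_0$ is even and the function $C_1$ is odd.*

The evenness of $C_0$ is Theorem 2 of Kabaila & Kuveke (2017). Let $\Gamma$ be any compact set with $\widetilde\gamma$ in its interior, and define the finite sample and large sample minima
$$m_{\rm FS}=\inf_{\gamma\in\Gamma}P_{\theta,\gamma}(\varphi\in K),\qquad m_{\rm LS}=\min_\lambda C_0(\lambda).$$
For $b\ne0$, the set $\mathcal M$ of minimizers of $C_0$ is non-empty and compact. Put
$$\Delta=\max_{\lambda\in\mathcal M}|C_1(\lambda)|.$$

**Theorem 2.** *Suppose that the limit of $b$ is non-zero.*

*(a) If Condition N holds, then*
$$
m_{\rm FS}=\min_\lambda\{C_0(\lambda)+n^{-1/2}C_1(\lambda)\}+o(n^{-1/2})\le m_{\rm LS}-n^{-1/2}\Delta+o(n^{-1/2}).\tag{5}
$$

*(b) Suppose also that the data consist of independent replications of a fixed experiment. Then $m_{\rm LS}$ and $\Delta$ do not depend on $n$, and*
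$$n^{1/2}(m_{\rm LS}-m_{\rm FS})\to\Delta .$$

*(c) Whether or not Condition N holds, if $n\delta_n\to\infty$ then*
$$
\inf_{\|\theta'-\theta\|\le\delta_n,\ \gamma\in\Gamma}P_{\theta',\gamma}(a^T\theta'\in K)\le m_{\rm LS}-n^{-1/2}\Delta+o(n^{-1/2}).
$$

In part (c) we may take $\delta_n=n^{-1}\log n$. Thus a change in $\theta$ far smaller than its standard error removes the need for Condition N. The inequalities remain true if $\Gamma$ is replaced by $\mathbb R^q$.

The direction of the error is not a peculiarity of Wald statistics. Under Condition N, the proof that $m_{\rm FS}\le m_{\rm LS}+o(n^{-1/2})$ applies to any procedure that satisfies Lemma 1 of the appendix with some even polynomial maps $v_1,v_2$. For the likelihood ratio test, and hence for AIC, one replaces $r(x)$ by $-\frac16Q(T[x,x]+T[x,\Pi x]+T[\Pi x,\Pi x])$. A smooth bias correction of order $n^{-1}$ adds constants to $v_1$ and $v_2$. Such changes can alter the size of the gap but cannot reverse its sign.

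## 4. The size of the gap between the large sample and finite sample minima

The coefficient $\Delta$ vanishes for normal responses, since then $T=0$. It is not obvious that it is ever positive, because $C_1$ is evaluated only at stationary points of $C_0$. Any part of $C_1$ that merely displaces $\lambda$ disappears there. The next theorem shows that $\Delta=0$ is exceptional.

**Theorem 3.** *Suppose that $p\ge2$ and $\widetilde\alpha\le0.4$.*

*(a) Fix $a$ and an information matrix for which $b\ne0$. The symmetric trilinear forms $T$ for which $\Delta=0$ form a proper linear subspace.*

*(b) Consider logistic regression with intercept $\theta_1$, where $a_1=0$ and at least one slope in $\beta_0$ is non-zero. Let the data be replications of an experiment with $N\ge\binom{d+1}2+\binom{d+2}3$ design points. For Lebesgue almost every choice of these points,*
$$n^{1/2}(m_{\rm LS}-m_{\rm FS})\to\Delta>0 .$$

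This bears on the bootstrap interval that Kabaila & Kuveke (2017) propose for $m_{\rm LS}$. Suppose that the plug-in estimator satisfies $n^{1/2}(\widehat m-m_{\rm LS})\to N(0,\sigma^2)$ with $\sigma>0$, and that the bootstrap interval has endpoints $\widehat m\pm1.96\sigma n^{-1/2}+o_p(n^{-1/2})$. In the setting of Theorem 2(b), the probability that it contains $m_{\rm FS}$ tends to
$$\Phi(1.96-\Delta/\sigma)-\Phi(-1.96-\Delta/\sigma),$$
where $\Phi$ is the $N(0,1)$ cdf. This is below the nominal level whenever $\Delta>0$. The interval should therefore not be read as an interval for the finite sample minimum.

When $b=0$, the large sample coverage probability is identically $1-\alpha$ and the correction has a closed form. Let $f$ denote the $N(0,1)$ pdf.

**Theorem 4.** *Suppose that $b=0$ for all $n$, and let $\omega=QT[\mathbf e,\mathbf e]$. Then*
$$C_1(\lambda)=-zf(z)\,\omega^T\lambda\,F_{q+2}(c;\|\lambda\|^2).$$
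*If Condition N holds then, for every sufficiently large fixed $R$,*
$$
\inf_{\|\lambda\|\le R}P_{\theta,\gamma}(\varphi\in K)=1-\alpha-n^{-1/2}zf(z)\|\omega\|\max_{l\ge0}lF_{q+2}(c;l^2)+o(n^{-1/2}).\tag{6}
$$

For $q=2$ and $\alpha=\widetilde\alpha=0.05$, the loss in (6) is about $0.097\|\omega\|n^{-1/2}$.

As an illustration, consider a logistic regression on an intercept and the standardized orthogonal polynomials of degrees 1, 2 and 3 in $n$ equally spaced doses. Let $\varphi$ be the linear coefficient, and test that the quadratic and cubic coefficients are zero. Suppose that $\varphi=0$, and let $\mu_0$ be the response probability at $\beta_0$. Then $b=0$, Condition N holds, and
$$\|\omega\|\to(4/5)^{1/2}|1-2\mu_0|\{\mu_0(1-\mu_0)\}^{-1/2}.$$
The preliminary test therefore costs about $0.087\,|1-2\mu_0|\{n\mu_0(1-\mu_0)\}^{-1/2}$ in minimum coverage. Over the same parameter values, $J$ has coverage $0.95+o(n^{-1/2})$.

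## 5. Conclusion

The symmetry of the large sample coverage probability is broken at order $n^{-1/2}$, and this can only lower the minimum. The large sample minimum is therefore an optimistic assessment of a post-model-selection confidence interval. A low value is good evidence against the interval. A value near the nominal coverage should be checked by minimizing $C_0+n^{-1/2}C_1$, which requires only single integrals.

Our results are for canonical links with known dispersion and for $q\ge2$. We have not obtained a rate for the $o(n^{-1/2})$ remainders. When $b\ne0$, the value of $\Delta$ for a particular design has to be found numerically.

## References

Albers, W., Boon, P. C. & Kallenberg, W. C. M. (2000). Size and power of pretest procedures. *Ann. Statist.* **28**, 195–214.

Andrews, D. W. K. & Guggenberger, P. (2009). Hybrid and size-corrected subsampling methods. *Econometrica* **77**, 721–762.

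Brown, L. D., Cai, T. T. & DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. *Ann. Statist.* **30**, 160–201.

Das, D. & Das, P. (2020). On second order correctness of bootstrap in logistic regression. arXiv:2007.01615.

Decrouez, G. & Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli* **19**, 1268–1293.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Math.* **77**, 1–125.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer, New York.

Hjort, N. L. & Claeskens, G. (2003). Frequentist model average estimators. *J. Amer. Statist. Assoc.* **98**, 879–899.

Judge, G. G. & Bock, M. E. (1978). *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*. North-Holland, Amsterdam.

Kabaila, P. & Farchione, D. (2012). The minimum coverage probability of confidence intervals in regression after a preliminary F test. *J. Statist. Plann. Inference* **142**, 956–964.

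Kabaila, P. & Kuveke, R. E. H. (2017). The large sample coverage probability of confidence intervals in general regression models after a preliminary hypothesis test. arXiv:1709.08293.

Kabaila, P. & Leeb, H. (2006). On the large-sample minimal coverage probability of confidence intervals after model selection. *J. Amer. Statist. Assoc.* **101**, 619–629.

Newey, W. K. & McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics* **4**, 2111–2245. Elsevier, Amsterdam.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41**, 351–360.

## Appendix

Throughout, $C$ denotes a constant not depending on $n$. A polynomial may depend on $n$, provided that its degree is bounded and its coefficients converge. The $N(0,\mathbf I_d)$ pdf is $f_d$, and $\widehat k(t)=\int k(x)e^{-\mathrm it^Tx}dx$. The symbols $P_h$ and $E_h$ refer to the local parameter $h$.

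Let $S=\varepsilon\sum_i\xi_i\{y_i-\kappa'(\eta_i^0)\}$ and $\Lambda(\zeta)=\log E_0\exp(\zeta^TS)$, so that $dP_h/dP_0=\exp\{h^TS-\Lambda(h)\}$. Since $\kappa$ is analytic near the real axis,

$$
\Lambda(\zeta)=\tfrac12\zeta^T\zeta+\tfrac16\varepsilon T[\zeta,\zeta,\zeta]+O(\varepsilon^2\|\zeta\|^4)\tag{7}
$$

for complex $\zeta$ with $\varepsilon\|\zeta\|$ small, and this expansion may be differentiated. For bounded $h$, each exponential moment of $S$ is bounded, so $P_h(\|S\|>\log n)=O(n^{-1})$.

### *Three lemmas*

Let $V_1$ and $V_2$ be the studentized errors of $a^T\widehat\theta$ and $a^T\widehat\theta_r$. Thus $\{\varphi\in J\}=\{|V_1|\le z\}$ and $\{\varphi\in J_r\}=\{|V_2|\le z\}$. Put $w_1=u$, $w_2=\mathbf e$ and $Y_j(x)=x+\varepsilon v_j(x)$.

**Lemma 1.** *For large $n$, both estimates exist when $\|S\|\le\log n$. Uniformly on this event, for $j=1,2$,*
$$V_j=w_j^TY_j(S)+o(\varepsilon),\qquad W=\|QY_j(S)\|^2+o(\varepsilon).$$

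*Proof.* The log likelihood $h^TS-\Lambda(h)$ is strictly concave. By (7), $h\mapsto h+S-\nabla\Lambda(h)$ is a contraction of the ball of radius $2\log n$. The same argument applies in the restricted model. With remainders $O(\varepsilon^2\log^4n)$ here and below,
$$\widehat h=S-\tfrac12\varepsilon T[S,S],\qquad \widehat h_r=\Pi S-\tfrac12\varepsilon\Pi T[\Pi S,\Pi S].$$
The information matrices at these points are $\mathbf I_d+\varepsilon T[S]$ and $\mathbf I_d+\varepsilon T[\Pi S]$. Hence

$$
\begin{aligned}
V_1&=u^T\widehat h\,\{1+\tfrac12\varepsilon T[u,u,S]\}=u^TS+\varepsilon A(u,S),\\
V_2&=\mathbf e^T\widehat h_r\{1+\tfrac12\varepsilon T[\mathbf e,\mathbf e,\Pi S]\}=S_1+\varepsilon A(\mathbf e,\Pi S),\\
W&=\|Q\widehat h\|^2+\varepsilon T[QS,QS,\Pi S]=\|QS\|^2+2\varepsilon S^Tr(S).
\end{aligned}
$$

Finally, $Qv_j=r$, $u^Tv_1(x)=A(u,x)$ and $\mathbf e^Tv_2(x)=A(\mathbf e,\Pi x)$. $\square$

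Call a smooth function $\chi:\mathbb R\to[0,1]$ a *step* if it equals 1 near $-\infty$ and 0 near $+\infty$. Let $\Omega(x)=\prod_{l=1}^d\operatorname{sech}x_l$.

**Lemma 2.** *Let $\chi$ be a step, let $g_1,g_2$ be polynomials and let $z_0\in\mathbb R$. Put $t_1=(x_1-z_0)/\varepsilon$, $t_2=(\|Qx\|^2-c)/\varepsilon$ and*
$$k(x)=\Omega(x)\,\chi(t_1+g_1(x))\,\chi(t_2+g_2(x)).$$
*Then the following hold, also when the last factor is omitted.*

*(i) $\varepsilon^{-1}|\widehat k(\tau/\varepsilon)|\le C\|\tau\|^{-d-1}$.*

*(ii) $\varepsilon^{-1}\widehat k(\tau/\varepsilon)\to0$, uniformly on compact sets that do not meet the first coordinate axis.*

*Proof.* If a derivative of $\chi$ is non-zero at $t_j+g_j(x)$, then $|t_j|\le C(1+\|x\|)^C$. On this set, the product of a polynomial with $\Omega$ or one of its derivatives is bounded by

$$Ce^{-\|x\|/2}(1+t_j^2)^{-1}.\tag{8}$$

Take $t_1$ as an integration variable in place of $x_1$, or $t_2$ in place of $\|Qx\|$ in polar coordinates. The Jacobian is $\varepsilon$ or $\varepsilon\|Qx\|^{q-2}/2$, so the integral of (8) is $O(\varepsilon)$. By the Leibniz rule, $\int|\partial_l^{d+1}k|=O(\varepsilon^{-d})$ for each $l$. This gives (i).

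For (ii), let $\tau_n\to\tau$, where $\tau_l\ne0$ for some $l\ge2$. After one integration by parts, it suffices to show that the Fourier transform of $\partial_lk$ at $\tau_n/\varepsilon$ tends to 0. Now $\partial_lk$ is the sum of a function that converges in $L^1$, by dominated convergence, and, only when $l>p$, the term
$$2\varepsilon^{-1}x_l\,\Omega(x)\,\chi(t_1+g_1(x))\,\chi'(t_2+g_2(x)).$$
The Riemann–Lebesgue lemma deals with the first function.

In the second term write $Qx=(c+\varepsilon t_2)^{1/2}\vartheta$, with $\vartheta$ on the unit sphere. The Jacobian cancels $\varepsilon^{-1}$. Fix $t_2$ and $\Pi x$, with $x_1\ne z_0$. The amplitude converges uniformly in $\vartheta$ to a continuous function, while the frequency $(c+\varepsilon t_2)^{1/2}Q\tau_n/\varepsilon$ tends to infinity. Since $q\ge2$, the Fourier transform of a continuous density on the sphere vanishes at infinity. So the integral over $\vartheta$ tends to 0. Dominated convergence in $(\Pi x,t_2)$, using (8), completes the proof. $\square$

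**Lemma 3.** *Suppose that Condition N holds. For $j=1,2$ and $z_0\in\mathbb R$, uniformly for bounded $h$,*
$$P_h(V_j\le z_0,\ W\le c)=E\{1+\varepsilon\pi_{v_j}(Z);\ w_j^TZ\le z_0,\ \|H\|^2\le c\}+o(\varepsilon).$$
*This also holds with $V_j<z_0$, and with the conditions on $W$ and $H$ omitted.*

*Proof.* We drop the subscript $j$, and we may assume that $h$ converges.

*Step 1: smoothing.* For a step $\chi$, let
$$k_0(x)=\chi\big(\{w^TY(x)-z_0\}/\varepsilon\big)\,\chi\big(\{\|QY(x)\|^2-c\}/\varepsilon\big),$$
omitting the second factor if the condition on $W$ is omitted. We show below that

$$
E_0\{e^{h^TS}k_0(S)\}=\int e^{h^Tx}k_0(x)f_d(x)\Big\{1+\varepsilon\big(\tfrac16T[x,x,x]-\tfrac12\operatorname{tr}T[x]\big)\Big\}dx+o(\varepsilon).\tag{9}
$$

Multiply by $e^{-\Lambda(h)}$, use (7), and substitute $y=Y(x)$. This substitution is a diffeomorphism on $\|x\|\le\log n$, and the rest of the integral is negligible. We obtain
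$$E_hk_0(S)=E\Big[\{1+\varepsilon\pi_v(Z)\}\,\chi\big(\{w^TZ-z_0\}/\varepsilon\big)\,\chi\big(\{\|H\|^2-c\}/\varepsilon\big)\Big]+o(\varepsilon).$$

Given $\eta>0$, choose one step that falls from 1 to 0 within $[-2\eta,-\eta]$ and another that does so within $[\eta,2\eta]$. By Lemma 1, for large $n$ the two resulting variables $k_0(S)$ bracket the indicator of the event of interest when $\|S\|\le\log n$. For both steps, the last expectation is within $C\eta\varepsilon$ of the one in the lemma. Since $\eta$ is arbitrary, it remains to prove (9).

*Step 2: low frequencies.* Let $Bx=(w^Tx,x_2,\dots,x_d)$. The matrix $B$ has a nonsingular limit, and
$$1=2^{-d}\sum_{\iota\in\{-1,1\}^d}e^{\iota^TBx}\,\Omega(Bx).$$
So it suffices to prove (9) with $h$ replaced by $h'=h+B^T\iota$ and $k_0$ replaced by $k_1(x)=k_0(x)\Omega(Bx)$. We have $k_1=k\circ B$, with $k$ as in Lemma 2, and $B^T\mathbf e=w$. Thus Lemma 2 holds for $k_1$, with the first axis replaced by the line $\mathcal L$ spanned by $\lim w$.

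By Fourier inversion, the difference between the expectation and the integral is

$$
(2\pi)^{-d}\int\widehat k_1(t)\Big\{E_0e^{\zeta^TS}-e^{\zeta^T\zeta/2}\big(1+\tfrac16\varepsilon T[\zeta,\zeta,\zeta]\big)\Big\}dt,\qquad\zeta=h'+\mathrm it.\tag{10}
$$

By (7), there is a $\tau_0>0$ such that the expression in braces is bounded by $C\varepsilon^2(1+\|t\|)^6e^{-\|t\|^2/4}$ for $\|t\|\le\tau_0/\varepsilon$. As $\widehat k_1$ is bounded, this region contributes $O(\varepsilon^2)$. Outside it, the Gaussian term contributes an exponentially small amount.

*Step 3: high frequencies.* Let $\bar\eta$ bound the absolute values of the linear predictors under $h'$. Let $X,X'$ be independent, with density proportional to $e^{-\bar\eta|y|}$ with respect to $\mathcal F$. Put $\psi(t)=E\{1-\cos t(X-X')\}$. The density of each $y_i$ is at least a constant times that of $X$, so
$$1-|E_{h'}e^{\mathrm ity_i}|^2\ge2c_0\psi(t)$$
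for some $c_0>0$. Using $|x|\le\exp\{-(1-|x|^2)/2\}$, we get
$$\big|E_0e^{(h'+\mathrm i\tau/\varepsilon)^TS}\big|\le Ce^{-n\Psi_n(\tau)},\qquad\Psi_n(\tau)=c_0n^{-1}\sum_i\psi(\tau^T\xi_i).$$
The remaining part of (10) is therefore at most

$$
C\varepsilon\int_{\|\tau\|>\tau_0}\varepsilon^{-1}|\widehat k_1(\tau/\varepsilon)|\,\mathfrak m_n(d\tau),\qquad\mathfrak m_n(d\tau)=\varepsilon^{-d}e^{-n\Psi_n(\tau)}d\tau.\tag{11}
$$

The function $\Psi_n^{1/2}$ is even, and it is subadditive by Minkowski's inequality. The assumptions on the design give $c_1,c_2>0$ such that $\Psi_n(\tau)\ge c_1\|\tau\|^2$ for $\|\tau\|\le c_2$. Let $\tau_*$ minimize $\Psi_n$ over any closed cube of diameter $c_2$. On that cube,
$$4\Psi_n(\tau)\ge\Psi_n(\tau-\tau_*)\ge c_1\|\tau-\tau_*\|^2 .$$
Hence every such cube has $\mathfrak m_n$-measure at most $C$. By Lemma 2(i), the region $\|\tau\|>R$ contributes at most $C/R$ to the integral in (11).

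Next, $\Psi_n$ converges locally uniformly to a continuous function $\Psi$. The zeros of $\psi$ form a discrete subgroup of $\mathbb R$, which is trivial unless $\mathcal F$ is a lattice distribution. Also, $u^T\xi_i$ is proportional to $\mathbf x_i^TI^{-1}(a,0)$, and $\mathbf e^T\xi_i$ is proportional to $\mathbf x_i^T(I_{\theta\theta}^{-1}a,0)$. Condition N therefore gives $\Psi>0$ on $\mathcal L\setminus\{0\}$.

So $\mathcal L\cap\{\tau_0\le\|\tau\|\le R\}$ has a neighbourhood $\mathcal N$ with $\mathfrak m_n(\mathcal N)\to0$. On the rest of $\{\tau_0\le\|\tau\|\le R\}$, the integrand tends to 0 uniformly by Lemma 2(ii). Since $R$ is arbitrary, (11) is $o(\varepsilon)$. $\square$

### *Proof of Theorem 1*

We first record two identities. For a unit vector $w$ and $x'=x-(w^Tx)w$,

$$A(w,x)=-\tfrac12\big\{(w^Tx)T[w,w,x']+T[w,x',x']\big\}.\tag{12}$$

Also,

$$\{(x-h)^Tv(x)-\operatorname{div}v(x)\}f_d(x-h)=-\operatorname{div}\{v(x)f_d(x-h)\}.\tag{13}$$

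Thus $v$ enters the expectation of $\pi_v(Z)$ over a region only through a flux across its boundary. Let $V=u^TZ\sim N(0,1)$, and write
$$[\![X]\!]=E(X\mid V=z)-E(X\mid V=-z).$$

Up to $O(n^{-1})$, the coverage probability equals
$$P_h(|V_1|\le z)+P_h(|V_2|\le z,W\le c)-P_h(|V_1|\le z,W\le c).$$
By Lemma 3, the expansion follows once we show that $E\{\pi_{v_1}(Z);|V|\le z\}=0$.

The part of (2) that does not involve $v$ has mean zero. The even part of its conditional mean given $V$ is therefore $\frac12T[u,u,h](V^2-1)$, and it contributes $-zf(z)T[u,u,h]$. By (12) and (13), the part involving $v_1$ contributes
$$-f(z)[\![A(u,Z)]\!]=zf(z)T[u,u,h].$$
The two contributions cancel.

Finally, replacing $\lambda$ by $-\lambda$ replaces $(Z,h)$ by $(-Z,-h)$ in distribution. The sets $D_j$ are symmetric and the maps $v_j$ are even, so $\pi_{v_j}(Z)$ changes sign. Hence $C_0$ is even and $C_1$ is odd. $\square$

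### *Proof of Theorem 2*

Let $\mathcal I$ be the indicator of $\{\|H\|^2\le c\}$. At $\lambda=0$, the difference $1-\alpha-C_0(0)$ is the covariance of $\mathcal I$ and the indicator of $\{|V|\le z\}$. Given $b^TH$ these are independent, and their conditional means are non-constant decreasing functions of $|b^TH|$. So $C_0(0)<1-\alpha$ when $b\ne0$, and this also holds in the limit.

By (1) and (3), $C_0(\lambda)\to1-\alpha$ and $C_1(\lambda)\to0$ as $\|\lambda\|\to\infty$, uniformly in $n$. For large $n$, the minimizers of $C_0$ and of $C_0+\varepsilon C_1$ therefore exist and lie in a fixed ball.

*(a)* Consider $\gamma_n\in\Gamma$ with $\|\lambda\|\to\infty$. We may assume that $\gamma_n\to\gamma_*$. The argument of Lemma 1 for the full model, centred at $(\theta,\gamma_n)$, and the central limit theorem give $\widehat\gamma=\gamma_n+O_p(\varepsilon)$ and $P(\varphi\in J)\to1-\alpha$.

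With $\beta_*=(\theta,\gamma_*)$, the log likelihood divided by $n$ converges pointwise in probability to
$$\int\{\kappa'(\mathbf x^T\beta_*)\,\mathbf x^T\beta-\kappa(\mathbf x^T\beta)\}\,dG(\mathbf x).$$
This function is strictly concave and is maximized at $\beta_*$. Its upper level sets are thus compact, and it has a unique maximizer in the restricted model. When random concave functions converge pointwise in probability to a function with a unique maximizer, their maximizers exist with probability tending to one and converge to it (Newey & McFadden, 1994, Theorem 2.7). So $n^{-1}I(\widehat\beta_r)$ has a positive definite limit. Consequently $W\to\infty$ in probability, and $P(\varphi\in K)\to1-\alpha$.

Since $\lim C_0(0)<1-\alpha$, the infimum defining $m_{\rm FS}$ may be restricted to a fixed ball of values of $\lambda$. Theorem 1 now gives the equality in (5). As $\mathcal M=-\mathcal M$ and $C_1$ is odd, there is a $\lambda\in\mathcal M$ with $C_1(\lambda)=-\Delta$. This gives the inequality.

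*(b)* Replication does not change $b$, $T$ or the map $\lambda\mapsto h$. Let $\lambda_n$ minimize $C_0+\varepsilon C_1$. Every limit point of $\lambda_n$ lies in $\mathcal M$, so
$$C_0(\lambda_n)+\varepsilon C_1(\lambda_n)\ge m_{\rm LS}+\varepsilon C_1(\lambda_n)\ge m_{\rm LS}-\varepsilon\Delta+o(\varepsilon).$$
Combine this with (5).

*(c)* Choose $\lambda\in\mathcal M$ with $C_1(\lambda)=-\Delta$. We may assume that the corresponding $h$ converges. Let $U$ be uniform on $[-M,M]$, and average the coverage probability over the local parameters $h+\varepsilon U\mathbf e$. These have a common $\gamma$ and satisfy $\|\theta'-\theta\|\le CM/n$, which is at most $\delta_n$ for large $n$.

For the pivots centred at $a^T\theta'$, Lemma 1 holds with $S$ replaced by $S'=S-\varepsilon U\mathbf e$. By (7), the likelihood ratio with respect to $P_0$ is
$$\exp\{h^TS'-\Lambda(h)+\varepsilon US_1+O(\varepsilon^2)\}.$$
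For fixed $U$, the quantity $E_0\{S_1e^{h^TS'}k_0(S')\}$ is uniformly bounded and, by the central limit theorem, has a limit not depending on $U$. Since $EU=0$, the term $\varepsilon US_1$ contributes $o(\varepsilon)$ to the average.

We may thus repeat the proof of Lemma 3 with $S'$ in place of $S$. In (10), $E_0e^{\zeta^TS}$ is multiplied by $\sinh(M\varepsilon\zeta_1)/(M\varepsilon\zeta_1)$. This factor is $1+O(\varepsilon^2\|\zeta\|^2)$, so Step 2 is unaffected. For large $n$ and $t=\tau/\varepsilon$, its modulus is at most $C/(1+M|\tau_1|)$, with $C$ absolute.

Condition N was used only on $\mathcal N$. We may choose $\mathcal N$ so that $|\tau_1|\ge\frac12\tau_0\lim s$ there. By Lemma 2(i), its contribution to (11) is now at most $C_\eta\varepsilon/M$, where $C_\eta$ does not depend on $M$ or $R$. The averaged coverage probability is therefore within $(C\eta+C_\eta/M)\varepsilon+o(\varepsilon)$ of $m_{\rm LS}-\varepsilon\Delta$. An infimum does not exceed an average, so the result follows on letting $M\to\infty$ and then $\eta\to0$. $\square$

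### *Proof of Theorem 3*

*(a)* The set $\mathcal M$ does not depend on $T$, and $C_1$ is linear in $T$. It suffices to fix one $\lambda\in\mathcal M$ and find one $T$ with $C_1(\lambda)\ne0$.

Let $\rho=\|b\|$ and $\mu=b^T\lambda/\rho$. By symmetry we may assume that $\mu\ge0$. Let $\lambda_\perp$ and $H_\perp$ be the components of $\lambda$ and $H$ orthogonal to $b$. Write $\lambda_\perp=\nu g$, where $\nu\ge0$ and $g$ is a unit $q$-vector orthogonal to $b$. Put $R_\perp=\{\max(0,c-\|H_\perp\|^2)\}^{1/2}$.

The vector $H_\perp$ is independent of $(V,b^TH)$. Given $V=\pm z$, we have $b^TH/\rho\sim N(\mu\pm\rho z,s^2)$. Hence
$$\delta=E(\mathcal I\mid H_\perp,V=-z)-E(\mathcal I\mid H_\perp,V=z)$$
is a non-negative function of $\|H_\perp\|$, which is positive when $\mu>0$ and $R_\perp>0$. Pairing $H_\perp$ with $-H_\perp$ shows that

$$E\{(g^TH)\,\phi(\|H_\perp\|)\}>0\quad\text{when }\nu>0,\tag{14}$$

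for any bounded $\phi\ge0$ that is positive on an interval.

*The point $\lambda=0$ is not a minimizer.* Take $\nu=0$, and let $\Sigma(\rho)$ be the second derivative of $C_0$ with respect to $\mu$ at $\mu=0$. Then $\Sigma(0)=0$. We have
$$P(Z\in D_2)=\{\Phi(z-\rho\mu/s)-\Phi(-z-\rho\mu/s)\}\,F_q(c;\mu^2).$$
Let $\Xi(y)=E\{\Phi((R_\perp-y)/s)-\Phi((-R_\perp-y)/s)\}$. The derivative of the standard bivariate normal cdf with respect to the correlation is its pdf (Plackett, 1954). Therefore
$$\partial P(Z\in D_1)/\partial\rho=f(z)\{\Xi'(\mu-\rho z)-\Xi'(\mu+\rho z)\}.$$
Since $|\Xi''''|\le2s^{-4}\max|f'''|$,

$$
\begin{aligned}
\Sigma'(\rho)&=-4zf(z)(1-\widetilde\alpha)\rho s^{-4}+f(z)\{\Xi'''(\rho z)-\Xi'''(-\rho z)\}\\
&\le4zf(z)\rho s^{-4}\{\max|f'''|-(1-\widetilde\alpha)\}.
\end{aligned}
$$

The maximum of $|f'''(x)|$ is attained at $x^2=3-\sqrt6$ and is less than 0.56. As $1-\widetilde\alpha\ge0.6$, we get $\Sigma(\rho)<0$ for $\rho>0$. So $0\notin\mathcal M$, and three cases remain.

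For the first two cases, let $k$ be a unit $q$-vector orthogonal to $\lambda$, and take
$$T[x,x,x]=6x_1(k^Tx)(g^Tx),\qquad v(x)=-x_1(g^Tx)k .$$
Then $T[h,h,h]=0$, $\operatorname{tr}T[x]=2x_1k^Tg$ and $\operatorname{div}v=-x_1k^Tg$, so that $\pi_v\equiv0$. Direct substitution gives
$$x^TQ(v_j-v)=0,\qquad\mathbf e^T(v_2-v)=0,\qquad u^T(v_1-v)=-s(g^Tx)\,k^T\{x-(u^Tx)u\}.$$
By (13), only the flat faces of $D_1$ contribute to (3), and

$$C_1(\lambda)=-sf(z)\,[\![(g^TH)\,k^T(H-Vb)\,\mathcal I]\!].\tag{15}$$

*Case 1: $\mu>0$, $\nu=0$.* Take $k=g$. Then (15) equals $sf(z)E\{(g^TH)^2\delta\}>0$.

*Case 2: $\mu=0$, $\nu>0$.* Take $k=b/\rho$. Then (15) equals
$$2s^2f(z)\,E\Big[(g^TH)\big\{f((R_\perp-\rho z)/s)-f((R_\perp+\rho z)/s)\big\}\Big],$$
which is positive by (14).

*Case 3: $\mu>0$, $\nu>0$.* Take $T[x,x,x]=6x_1x_2^2$. Since $p\ge2$, we have $v_1=v_2=-x_2^2\mathbf e$ and $\pi_{v_j}(x)=h_1(x_2^2-h_2^2)-x_1$. The sets $D_j$ do not involve $x_2$. Integrating out $Z_2$ gives
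$$C_1(\lambda)=\frac{\partial}{\partial h_1}P(Z\in D_1)-\frac{\partial}{\partial h_1}P(Z\in D_2)=sf(z)E\delta-\frac{\partial}{\partial h_1}P(Z\in D_2).$$

Now $C_0$ is unchanged when $b$ and $\lambda$ are rotated together. At a minimizer it is therefore stationary under rotations of $b$ alone, so its derivative with respect to $b$ in the direction $g$ is zero. Along this direction $s$ has derivative 0, $h_1=-b^T\lambda/s$ has derivative $-\nu/s$, and $V=s(Z_1-h_1)+b^T(H-\lambda)$ has derivative $g^TH-\nu$. Thus
$$-\frac\nu s\,\frac{\partial}{\partial h_1}P(Z\in D_2)-f(z)E\{(g^TH-\nu)\delta\}=0 .$$
Substituting, we obtain $C_1(\lambda)=s\nu^{-1}f(z)E\{(g^TH)\delta\}$, which is positive by (14).

*(b)* The design points lie in the hyperplane on which the first coordinate is 1. Let $\mathcal S$ map $N$ such points to
$$N^{-1}\sum_i\big(\kappa''(\eta_i^0)\mathbf x_i^{\otimes2},\ \kappa'''(\eta_i^0)\mathbf x_i^{\otimes3}\big),$$
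a pair of symmetric arrays in a space of dimension $N_0=\binom{d+1}2+\binom{d+2}3$.

Suppose that the derivatives of one summand, taken at all points of the hyperplane, do not span this space. Since $\kappa'''(\eta)=-\kappa''(\eta)\tanh(\eta/2)$, there are then a quadratic form $R_2$ and a cubic form $R_3$, not both zero, such that
$$\kappa''(\eta)\{R_2(\mathbf x)-\tanh(\eta/2)R_3(\mathbf x)\},\qquad\eta=\mathbf x^T\beta_0,$$
is constant on the hyperplane. Along a line on which $\eta$ varies this expression tends to 0, so the constant is 0. As $\tanh$ is not a rational function, $R_2$ and $R_3$ vanish on that line. Such lines cover the hyperplane, so $R_2=R_3=0$ by homogeneity. This is a contradiction.

For $N\ge N_0$, the Jacobian of $\mathcal S$ thus has rank $N_0$ at some design, and hence at almost every design by analyticity. So preimages of null sets under $\mathcal S$ are null. For a given information matrix, $T$ is an invertible linear function of the second array. By part (a) and Fubini's theorem, the pairs with $b=0$ or $\Delta=0$ form a null set. Hence $b\ne0$ and $\Delta>0$ for almost every design.

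Since $N>d$, almost every design matrix has full rank and has no non-constant integer vector in its column space. The only lattice directions are then the multiples of $\mathbf e$. These are orthogonal to $(a,0)$, whereas both vectors in Condition N have a positive inner product with $(a,0)$. So Condition N holds, and Theorem 2(b) applies. $\square$

### *Proof of Theorem 4*

When $b=0$ we have $u=\mathbf e$, $D_1=D_2$ and $v_2-v_1=\{A(\mathbf e,\Pi x)-A(\mathbf e,x)\}\mathbf e$. By (12) and (13),
$$C_1(\lambda)=-f(z)\,[\![\{A(\mathbf e,\Pi Z)-A(\mathbf e,Z)\}\mathcal I]\!]=-zf(z)\,E\{(\omega^TH)\,\mathcal I\}.$$
By (4), $E(H\mathcal I)=\lambda F_{q+2}(c;\|\lambda\|^2)$. Now apply Theorem 1 and minimize over $\lambda$. $\square$

### *Condition N for a binary exposure*

The support of $G$ contains a basis of $\mathbb R^d$, so the lattice directions lie on countably many lines. Fix a lattice direction $\ell$. Let $B_0$ and $B_1(\varphi)$ be the integrals of $\kappa''(\mathbf x^T\beta_0)\,\ell^T\mathbf x$ with respect to $G$ over the unexposed and the exposed. Then $B_0$ does not depend on $\varphi$, while $B_1$ is analytic and tends to 0 as $\varphi\to-\infty$.

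The intercept and exposure components of $\bar I\ell$ are $B_0+B_1$ and $B_1$. If either vector in Condition N is a multiple of $\ell$, then $B_0+B_1(\varphi)=0$ and $B_1(\varphi)\ne0$. It follows that $B_0\ne0$. So $B_0+B_1$ is not identically zero, and it has at most countably many zeros. $\square$
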